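\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bw}{\boldsymbol w}
\newcommand{\bc}{\boldsymbol c}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\Bf}{\boldsymbol f}
\newcommand{\hw}{\widehat{\boldsymbol w}}
\newcommand{\hc}{\widehat{\boldsymbol c}}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
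\newcommand{\HH}{\mathrm H}
\newcommand{\T}{\mathrm T}
\newcommand{\dL}{\texttt{d-Lawson}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{The sharp Lawson exponent and the convergence rate of\\
Lawson's iteration for rational minimax approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \dL{} iteration computes discrete rational minimax approximants by applying
Lawson's multiplicative update, with an exponent $\beta$, to a dual problem. Zhang
and Han proved that a single step does not decrease the dual objective when $\beta$
is below an unspecified number $\beta_0$, which may change from step to step. We
determine $\beta_0$ and prove convergence of the iterates. Let $\sigma_1<\sigma_2$
be the two smallest singular values of the weighted linearized problem, let
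$\mu=\sigma_2/\sigma_1$, and let $R$ be the largest factor by which a nodal error
differs from $\sigma_1$. We prove the following.
\begin{itemize}
\item[(i)] One can take $\beta_0=\log\frac{\mu R^2+1}{\mu+R^2}\big/\log R$, and no
larger function of $\mu$ and $R$ will do.
\item[(ii)] At a regular solution satisfying Ruttan's condition, every fixed
$\beta<2(\mu-1)/(\mu+1)$ gives local convergence to the minimax approximant. This
threshold is sharp for every non-polynomial type. The convergence is linear exactly
under strict complementarity, which always holds for real data. In general the
dual error is $O(k^{-2})$, and the exponent $2$ is optimal.
\item[(iii)] Convergence from a remote start holds for any fixed $\beta<2$ when the
data are close to a non-degenerate rational function. With a halving rule for
$\beta$, it holds from every positive start for Markov functions.
\item[(iv)] The recommended value $\beta=1$ fails from almost every start on a
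three-node problem that satisfies Ruttan's condition.
\end{itemize}
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $x_1,\dots,x_m\in\bbC$ be distinct nodes and $f_1,\dots,f_m\in\bbC$ given
values. Write $\bbP_n$ for the complex polynomials of degree at most $n$, and
$\mathscr R_{(n_1,n_2)}$ for the quotients $p/q$ with $p\in\bbP_{n_1}$ and
$0\not\equiv q\in\bbP_{n_2}$. The discrete rational minimax problem is
\begin{equation}\label{eq:minimax}
\eta:=\inf_{\xi\in\mathscr R_{(n_1,n_2)}}\ \max_{1\le j\le m}|f_j-\xi(x_j)|,
\qquad m\ge N:=n_1+n_2+2 .
\end{equation}
For $n_2=0$, Lawson \cite{Lawson} proposed to solve it through weighted
least-squares problems. If $\xi^{(k)}$ is the approximant obtained with the weights
$\bw^{(k)}$, the next weights are
\begin{equation}\label{eq:lawson}
w_j^{(k+1)}=\frac{w_j^{(k)}|f_j-\xi^{(k)}(x_j)|^\beta}
{\sum_i w_i^{(k)}|f_i-\xi^{(k)}(x_i)|^\beta},\qquad 1\le j\le m,
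\end{equation}
originally with Lawson exponent $\beta=1$. The convergence theory of the polynomial
case is classical \cite{Cline,Rice}. Throughout this paper, $n_2\ge1$.

Rational versions of \eqref{eq:lawson} differ in how $\xi^{(k)}$ is obtained from
$\bw^{(k)}$. The AAA-Lawson method \cite{FNTB,NT} is widely used, but sometimes
fails to converge. The \dL{} method of Zhang, Yang, Yang and Zhang \cite{ZYYZ}
chooses $\xi^{(k)}$ so that \eqref{eq:lawson} becomes a method for a dual problem
$\max_{\bw}d(\bw)$. The dual problem yields the minimax approximant under Ruttan's
sufficient condition \cite{Ruttan}.

The work closest to ours is that of Zhang and Han \cite[Theorem 5.1]{ZH}. They
assume that $d(\bw^{(k)})$ is a simple eigenvalue of the underlying pencil, that
the denominator vanishes at no node, and that the error vanishes at no weighted
node. They conclude that $d(\bw^{(k+1)})\ge d(\bw^{(k)})$ for all $\beta$ in some
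interval $(0,\beta_0)$, and that equality for small $\beta$ forces complementary
slackness. Their $\beta_0$ comes from an expansion at $\beta=0$. They point out
that a formula for it is hard to obtain, suggest that it grows with the spectral
gap, and note that their proof does not reach the recommended value $\beta=1$.
Because $\beta_0$ depends on $k$, the theorem also does not say whether the
iterates converge. Later work treats interpolation constraints \cite{ZZ25}, carries
the method and this type of analysis over to matrix-valued data \cite{ZZZH}, and
clarifies the relation between strong duality and the criteria of Ruttan and
Kolmogorov \cite{Z26,ZZ26}. We know of no explicit admissible exponent, and no proof
of convergence of the \dL{} iterates, for $n_2\ge1$.

This paper supplies both, for the update \eqref{eq:lawson} itself. Let
$\sigma_1=\sqrt{d(\bw)}$ and $\sigma_2$ be the two smallest singular values of the
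matrix that \dL{} factorizes at the weights $\bw$. Put $\mu=\sigma_2/\sigma_1$, and
let $R\ge1$ be the least number such that all errors at weighted nodes lie in
$[\sigma_1/R,R\sigma_1]$. Our results are as follows.
\begin{itemize}
\item[(i)] Under the hypotheses of \cite[Theorem 5.1]{ZH}, its conclusions hold with
\[
\beta_0=\frac1{\log R}\,\log\frac{\mu R^2+1}{\mu+R^2},
\]
and this function is best possible (Theorems \ref{thm:beta0} and
\ref{thm:sharp0}). In particular, $\beta=1$ is admissible when $\mu\ge1+R+1/R$.
\item[(ii)] Near a regular dual solution with no duality gap, every fixed
$\beta<2(\sigma_2-\sigma_1)/(\sigma_2+\sigma_1)$ makes the weights and the
approximants converge (Theorem \ref{thm:local}). We give the rate and characterize
when it is linear. Uniqueness of the dual solution is not required. The threshold
cannot be raised for any type (Theorem \ref{thm:sharp1}).
\item[(iii)] If $\beta$ is halved until an ascent test is passed, a regular run with
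one regular accumulation point converges (Theorem \ref{thm:halving}). Regularity is
automatic for Markov functions (Theorem \ref{thm:markov}). For data close to a
non-degenerate rational function, no halving is needed (Theorem \ref{thm:near}).
\item[(iv)] For type $(0,1)$ and the values $6,11,7$ at the nodes $-1,0,1$, the
iteration with $\beta=1$ fails to converge to the solution from uniform weights and
from almost all other weights (Theorem \ref{thm:diverge}).
\end{itemize}

Section \ref{sec:dual} collects the facts we need on the dual problem. Section
\ref{sec:bound} proves a lower bound for the dual objective after an arbitrary
reweighting, and Section \ref{sec:beta} derives $\beta_0$ from it. Sections
\ref{sec:conv} and \ref{sec:global} treat convergence, and Section \ref{sec:sharp}
contains the counterexamples. Section \ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation.}
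$\cS$ is the probability simplex in $\bbR^m$ and $\supp\bw=\{j:w_j\neq0\}$. Products,
quotients and functions of vectors are taken entrywise. We put $W=\diag(\bw)$ and
$\langle y,z\rangle_{\bw}=\sum_jw_j\bar y_jz_j$, with seminorm $\|\cdot\|_{\bw}$.
A \emph{pair} is an element $(p,q)$ of $\bbP_{n_1}\times\bbP_{n_2}$, identified with
its vector $\bc\in\bbC^N$ of monomial coefficients. We write $q_j=q(x_j)$ and
$e_j=f_jq(x_j)-p(x_j)$; accents on $\bc$ carry over to $p$, $q$ and $e$. The
Vandermonde matrices of $\bbP_{n_1}$ and $\bbP_{n_2}$ are $\Psi$ and $\Phi$, and
$F=\diag(\Bf)$. The data are \emph{real} if all $x_j$ and $f_j$ are real. In local
estimates, $a\lesssim b$ means $a\le Cb$ with $C$ independent of the current weights
and the iteration index, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{The dual problem and the \dL{} iteration}\label{sec:dual}

\subsection{The dual objective function}

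The dual function of \cite{ZYYZ}, called $d_2$ there, is
\begin{equation}\label{eq:d}
d(\bw)=\inf\bigl\{\|e\|_{\bw}^2/\|q\|_{\bw}^2:\ (p,q)\text{ a pair with }
\|q\|_{\bw}>0\bigr\}.
\end{equation}
It is unchanged when $\bw$ is multiplied by a positive number. Inserting an
approximant with finite error gives weak duality, $d(\bw)\le\eta^2$. Define Hermitian
matrices, linear in $\bw$, by
\[
\bc^{\HH}A_{\bw}\bc=\sum_jw_j|e_j|^2,\qquad \bc^{\HH}B_{\bw}\bc=\sum_jw_j|q_j|^2 .
\]
Then $H_{\bw}:=A_{\bw}-d(\bw)B_{\bw}\succeq0$ for $\bw\in\cS$.

\begin{lemma}\label{lem:support}
The function $d$ is upper semicontinuous on $\cS$. If $d(\bw)>0$, then
$|\supp\bw|\ge N$.
\end{lemma}

\begin{proof}
Each quotient in \eqref{eq:d} is continuous in $\bw$ wherever it is defined, which
gives the first claim. Let $J=\supp\bw$ with $|J|\le N-1$. We exhibit a pair with
$e=0$ on $J$ and $\|q\|_{\bw}>0$.

If $|J|>\max(n_1,n_2)$, take any nonzero pair with $e=0$ on $J$. Its $q$ cannot
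vanish on all of $J$, since then $q\equiv0$ and $p\equiv0$. If $|J|\le n_1$, take
$q=1$ and interpolate. If $|J|\le n_2$ and $f$ has no zero on $J$, take $p=1$ and
$q=1/f$ on $J$. If $|J|\le n_2$ and $f_i=0$ for some $i\in J$, take $p=0$, $q_i=1$,
and $q=0$ on $J\setminus\{i\}$.
\end{proof}

Suppose $d(\bw)>0$. Then $\|\cdot\|_{\bw}$ is a norm on $\bbP_{n_1}$ and on
$\bbP_{n_2}$. Let $\sigma_1\le\sigma_2\le\cdots$ be the singular values, in this
norm, of the map that sends $q\in\bbP_{n_2}$ to the component of $fq$ orthogonal to
$\bbP_{n_1}$. Then $d(\bw)=\sigma_1^2$ (cf.\ \cite[Proposition 3.1]{ZYYZ}). We put
\[
\mu(\bw)=\frac{\sigma_2}{\sigma_1},\qquad
\gamma(\bw)=\frac{\sigma_2-\sigma_1}{\sigma_2+\sigma_1}.
\]
Unless stated otherwise, $\bc=(p,q)$ now denotes a minimizer in \eqref{eq:d} with
$\|q\|_{\bw}=1$. The equation $H_{\bw}\bc=0$ and the singular value decomposition
give, for every pair $\tilde\bc$,
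\begin{equation}\label{eq:opt}
\langle e,\tilde e\rangle_{\bw}=\sigma_1^2\langle q,\tilde q\rangle_{\bw},
\qquad\text{and}\qquad
\|\tilde e\|_{\bw}\ge\sigma_2\|\tilde q\|_{\bw}\ \text{ if }\
\langle q,\tilde q\rangle_{\bw}=0 .
\end{equation}

\subsection{Regular weights and certificates}

\begin{definition}
A vector $\bw\in\cS$ is \emph{regular} if $0<\sigma_1<\sigma_2$ and $q_j\neq0$ for
all $j$. In that case we put
\[
\xi_{\bw}=p/q,\qquad \rho_j=|f_j-\xi_{\bw}(x_j)|/\sigma_1,\qquad \pi_j=w_j|q_j|^2,
\]
so that $\sum_j\pi_j=\sum_j\pi_j\rho_j^2=1$. A regular $\bw$ is \emph{stationary} if
$\rho_j=1$ on $\supp\bw$. It is a \emph{certificate} if $\rho_j\le1$ for all $j$.
\end{definition}

Apart from the trivial case $d(\bw)=0$, regularity amounts to the simplicity
assumption and assumptions (A1), (A2) of \cite{ZH}. Stationarity is complementary
slackness. Every certificate is stationary, because $\sum_j\pi_j(1-\rho_j^2)=0$.

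If $\bw$ is a certificate, then $d(\bw)=\eta^2$ by weak duality, and $\xi_{\bw}$ is a
minimax approximant. This is Ruttan's condition in the dual form of \cite{ZYYZ}. The
approximant is then unique. Indeed, an irreducible $\tilde p/\tilde q$ with error
$\eta$ satisfies $\tilde\bc^{\HH}H_{\bw}\tilde\bc\le0$, and the kernel of $H_{\bw}$
is spanned by $\bc$.

Near a regular point, $\Psi^{\HH}W\Psi$ and $\Phi^{\HH}W\Phi$ are positive definite,
even if some weights are slightly negative. After $p$ is eliminated, $d$ is a simple
eigenvalue of a Hermitian definite pencil that depends analytically on $\bw$. Hence
$d$ and a suitable choice of $\bc$ are real analytic in a full neighbourhood in
$\bbR^m$, and regularity is an open condition in $\cS$. The gradient is
(\cite[Proposition 5.1]{ZYYZ})
\begin{equation}\label{eq:grad}
g_j:=\frac{\partial d}{\partial w_j}=|e_j|^2-d(\bw)|q_j|^2
=d(\bw)|q_j|^2(\rho_j^2-1),\qquad \sum_jw_jg_j=0 .
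\end{equation}

\subsection{The iteration and the plan of the analysis}

\dL{} is \eqref{eq:lawson} with $\xi^{(k)}=\xi_{\bw^{(k)}}$. We study it without
weight filtering or a stopping tolerance. One step is
\begin{equation}\label{eq:step}
\bw^+=\frac{\bw\bt}{\sum_jw_jt_j},\qquad t_j=\rho_j^\beta,
\qquad\text{so that}\quad d(\bw^+)=d(\bw\bt).
\end{equation}
We first bound $d(\bw\bt)$ from below using only quantities known at $\bw$. The bound
gives $\beta_0$ and a sharp estimate for the curvature of $d$. The curvature estimate
gives sufficient ascent near stationary points. A gradient inequality then turns
sufficient ascent into convergence with a rate.

\section{A lower bound for the reweighted dual objective}\label{sec:bound}

The lower bound in \cite[Theorem 3.1]{ZH} contains the next denominator, which is
unknown. We avoid this by applying the Cauchy--Schwarz inequality to both norms in
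\eqref{eq:d}, with shifted weights. The spectral gap compensates for the shifts.
For $\nu>1$ put
\[
T_\nu(\rho)=\frac{\nu\rho^2+1}{\nu+\rho^2}.
\]

\begin{theorem}\label{thm:bound}
Let $\bw$ be regular, $\mu=\mu(\bw)$, $\nu>1$, and $1/\nu<t_j<\nu$ on $\supp\bw$.
With sums over $\supp\bw$, define
\[
Z=\nu-\Bigl(\sum_j\frac{\pi_j}{\nu-t_j}\Bigr)^{-1},\qquad
\Theta=(\nu-1)\sum_j\pi_j\,
\frac{(\nu+\rho_j^2)\,(t_j-1)\,(T_\nu(\rho_j)-t_j)}{(\nu t_j-1)(\nu-t_j)} .
\]
Then $Z>0$ and
\begin{equation}\label{eq:bound}
d(\bw\bt)\ \ge\ d(\bw)\,\min\Bigl\{\frac{\mu^2}{\nu^2},\ 1+\frac\Theta Z\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Scale $\Bf$ so that $\sigma_1=1$. Put
\[
Y_1=\sum_j\frac{\pi_j\rho_j^2}{t_j-1/\nu},\qquad Y_2=\sum_j\frac{\pi_j}{\nu-t_j}.
\]
Since $Y_2>1/\nu$, we have $Z=\nu-1/Y_2>0$.

Let $\tilde\bc$ be any pair with $\|\tilde q\|_{\bw}=1$. Put
$\alpha=\langle q,\tilde q\rangle_{\bw}$ and $z=|\alpha|^2\in[0,1]$. By
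\eqref{eq:opt}, $\langle e,\tilde e\rangle_{\bw}=\alpha$. Applying the second part of
\eqref{eq:opt} to $\tilde\bc-\alpha\bc$ gives
\[
\|\tilde e\|_{\bw}^2=z+\|\tilde e-\alpha e\|_{\bw}^2\ge z+\mu^2(1-z).
\]
The Cauchy--Schwarz inequality, applied to the two expressions for $\alpha$, gives
\[
z\le Y_1\sum_jw_j(t_j-1/\nu)|\tilde e_j|^2,\qquad
z\le Y_2\sum_jw_j(\nu-t_j)|\tilde q_j|^2 .
\]
Therefore
\[
\|\tilde e\|_{\bw\bt}^2\ge(1-z)\frac{\mu^2}{\nu}+z\Bigl(\frac1\nu+\frac1{Y_1}\Bigr),
\qquad
\|\tilde q\|_{\bw\bt}^2\le(1-z)\nu+zZ .
\]
Their quotient is at least the smaller of $\mu^2/\nu^2$ and $(1/\nu+1/Y_1)/Z$.

It remains to show that $1/\nu+1/Y_1-Z\ge\Theta$. Put $a=1-1/\nu$ and $b=\nu-1$. We
use $1/Y_1\ge2a-a^2Y_1$, $1/Y_2\ge2b-b^2Y_2$ and
$\sum\pi_j=\sum\pi_j\rho_j^2=1$:
\begin{align*}
\frac1\nu+\frac1{Y_1}-Z&=\frac1{Y_1}+\frac1{Y_2}-a-b\ \ge\ a(1-aY_1)+b(1-bY_2)\\
&=(\nu-1)\sum_j\pi_j(t_j-1)\Bigl(\frac{\rho_j^2}{\nu t_j-1}-\frac1{\nu-t_j}\Bigr).
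\end{align*}
This equals $\Theta$, because
$\rho^2(\nu-t)-(\nu t-1)=(\nu+\rho^2)(T_\nu(\rho)-t)$.
\end{proof}

\begin{corollary}\label{cor:hess}
If $\bw$ is stationary and $\bh\in\bbR^m$ vanishes outside $\supp\bw$, then
\begin{equation}\label{eq:hess}
\tfrac12\,\bh^{\T}\nabla^2d(\bw)\,\bh\ \ge\
-\frac{d(\bw)}{\gamma(\bw)}\sum_{j\in\supp\bw}\frac{|q_j|^2h_j^2}{w_j}.
\end{equation}
\end{corollary}

\begin{proof}
Fix $\nu\in(1,\mu)$ and take $t_j=1+\varepsilon h_j/w_j$. Since $\rho_j=1$ on the
support, as $\varepsilon\to0$ we have $Z\to1$ and
\[
\Theta=-\varepsilon^2\,\frac{\nu+1}{\nu-1}\sum_j\pi_j(h_j/w_j)^2+O(\varepsilon^3).
\]
Also $\sum_jg_jh_j=0$. Compare the terms of order $\varepsilon^2$ in
\eqref{eq:bound}, and let $\nu\uparrow\mu$.
\end{proof}

\section{The sharp Lawson exponent for a monotone step}\label{sec:beta}

For $\mu>1$ define
\begin{equation}\label{eq:beta0}
\beta_0(\mu,R)=\frac{\log T_\mu(R)}{\log R}\quad(R>1),\qquad
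\beta_0(\mu,1)=2\,\frac{\mu-1}{\mu+1}.
\end{equation}
With $\gamma=(\mu-1)/(\mu+1)$ we have
$\log T_\mu(\exp\ell)=2\operatorname{artanh}(\gamma\tanh\ell)$. This function of
$\ell$ is odd. It is concave for $\ell\ge0$, since its derivative is
$2\gamma/(1+(1-\gamma^2)\sinh^2\ell)$. Hence $\beta_0$ is continuous, increasing in
$\mu$ and decreasing in $R$.

\begin{theorem}\label{thm:beta0}
Let $\bw$ be regular with $\rho_j>0$ on $\supp\bw$. Put $\mu=\mu(\bw)$ and
$R=R(\bw):=\max_{j\in\supp\bw}\max\{\rho_j,1/\rho_j\}$.
\begin{itemize}
\item[(i)] If $0<\beta\le\beta_0(\mu,R)$, then $d(\bw^+)\ge d(\bw)$. This covers
$\beta=1$ whenever $\mu\ge1+R+1/R$.
\item[(ii)] If $0<\beta<\beta_0(\mu,R)$, then $d(\bw^+)=d(\bw)$ if and only if
\[
w_j\bigl(|f_j-\xi_{\bw}(x_j)|-\sqrt{d(\bw)}\,\bigr)=0\qquad(1\le j\le m).
\]
If moreover $\rho_j\le1$ outside $\supp\bw$, then $\xi_{\bw}$ is the unique minimax
approximant.
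\end{itemize}
\end{theorem}

\begin{proof}
Let $1<\nu\le\mu$ and $\beta\le\beta_0(\nu,R)$. By the properties noted after
\eqref{eq:beta0}, $\beta|\log\rho_j|\le|\log T_\nu(\rho_j)|$ on $\supp\bw$. So
$t_j=\rho_j^\beta$ lies between $1$ and $T_\nu(\rho_j)\in(1/\nu,\nu)$, and every term
of $\Theta$ is nonnegative. Theorem \ref{thm:bound} with $\nu=\mu$ gives
$d(\bw^+)\ge d(\bw)$. For $R>1$, the condition $\beta_0\ge1$ reads
$\mu R(R-1)\ge R^3-1$, that is, $\mu\ge1+R+1/R$. For $R=1$ it reads $\mu\ge3$. This
proves (i).

For (ii), choose $\nu\in(1,\mu)$ with $\beta<\beta_0(\nu,R)$. If $\rho_j\ne1$ for
some $j\in\supp\bw$, then $t_j$ lies strictly between $1$ and $T_\nu(\rho_j)$. Hence
$\Theta>0$, and both entries of the minimum in \eqref{eq:bound} exceed $1$. Otherwise
$\bw^+=\bw$. Under the last hypothesis, $\bw$ is a certificate.
\end{proof}

\begin{remark}
The number $\beta_0$ does not involve $m$, $n_1$, $n_2$ or the position of the nodes.
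It can be read off from the singular values and errors at the current step. As
$\mu\to\infty$ it tends to $2$, the endpoint of the range found for polynomials in
\cite[Proposition 4.2]{ZH}.
\end{remark}

\begin{theorem}\label{thm:sharp0}
Let $\mu>1$, $R>1$ and $\beta>\beta_0(\mu,R)$. There are real data with $m=4$ and
$n_1=n_2=1$, and a regular $\bw>0$, such that $\mu(\bw)\ge\mu$, $R(\bw)\le R$ and
$d(\bw^+)<d(\bw)$.
\end{theorem}

\begin{proof}
Choose $\mu'>\mu$ and $R'\in(1,R)$ with $\beta>\beta_0(\mu',R')$. Let $a,b>0$ satisfy
$a^2+b^2=1$ and $a/b=R'$. The matrix
\[
L=\begin{bmatrix}a\\ b\end{bmatrix}\begin{bmatrix}b&a\end{bmatrix}
+\mu'\begin{bmatrix}-b\\ a\end{bmatrix}\begin{bmatrix}a&-b\end{bmatrix}
=\begin{bmatrix}\alpha&l_1\\ l_2&\alpha\end{bmatrix}
\]
has singular values $1$ and $\mu'$. Here $\alpha=(1-\mu')ab$, $l_1=a^2+\mu'b^2$ and
$l_2=b^2+\mu'a^2$, so $l_2/l_1=T_{\mu'}(R')$. Put $\kappa=\sqrt{l_1l_2}$,
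$\omega_i=l_i/(l_1+l_2)$ and $D=\diag(\sqrt{\omega_1},\sqrt{\omega_2})$. Then
\[
L=D\begin{bmatrix}\alpha&\kappa\\ \kappa&\alpha\end{bmatrix}D^{-1}.
\]

For small $\delta>0$, give the nodes $\pm\delta$ the values $\kappa/\delta\pm\alpha$
and the weights $\omega_1/2$. Give the nodes $1\pm\delta$ the values $\pm\alpha$ and
the weights $\omega_2/2$. Parametrize pairs by
\[
q(0)=Q_1,\quad q(1)=Q_2,\quad p(0)=\kappa Q_1/\delta+P_1,\quad p(1)=P_2 .
\]
Up to linear forms in $(P_1,P_2,Q_1,Q_2)$ with coefficients $O(\delta)$,
\begin{align*}
q(\pm\delta)&=Q_1,& e(\pm\delta)&=-P_1\pm(\alpha Q_1+\kappa Q_2),\\
q(1\pm\delta)&=Q_2,& e(1\pm\delta)&=-P_2\pm(\kappa Q_1+\alpha Q_2).
\end{align*}
So the two quadratic forms in \eqref{eq:d} extend continuously to $\delta=0$. There
the numerator is positive definite in $(P_1,P_2)$ and the denominator in $(Q_1,Q_2)$.
Hence $\sigma_1$, $\sigma_2$, the $\rho_j$ and $d(\bw^+)$ converge, as $\delta\to0$, to
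their values in the limiting problem, which we now compute.

At $\delta=0$ the optimal $P_1,P_2$ vanish, and the singular values are those of $L$.
Since $L$ maps $(b,a)$ to $(a,b)$, we get $\rho=R'$ on the first two nodes and
$\rho=1/R'$ on the other two. The step therefore replaces $l_1,l_2$ by $yl_1,l_2/y$,
where $y=(R')^\beta>l_2/l_1>1$. The determinant is unchanged, while the squared
Frobenius norm increases by $(y^2-1)(l_1^2-l_2^2/y^2)>0$. So the smaller singular
value strictly decreases. All three assertions follow for small $\delta>0$.
\end{proof}

\section{Convergence to the minimax approximant and its rate}\label{sec:conv}

If an error vanishes exactly, \eqref{eq:lawson} deletes that node for good. This can
produce a wrong limit even for polynomials \cite[Chapter 13]{Rice}, and
\cite[Theorem 5.1]{ZH} excludes it by assumption. From now on we use the convention
\begin{equation}\label{eq:convention}
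t_j=2^{-\beta}\quad\text{if }\rho_j=0,
\end{equation}
which keeps positive weights positive. It has no effect on any run that satisfies
the assumption of \cite{ZH}.

For a step from a regular $\bw$, put
\[
h_j=w_j(t_j-1),\qquad \Gamma=\sum_jg_jh_j,\qquad G(\bw)=\sum_jw_jg_j^2 .
\]
By \eqref{eq:grad}, every term $g_jh_j$ is nonnegative. For $\theta\in(0,1)$, we call
the step a \emph{$\theta$-ascent step} if it passes the Armijo test \cite{Armijo}
\begin{equation}\label{eq:armijo}
d(\bw^+)\ge d(\bw)+\theta\,\Gamma .
\end{equation}
The function $(\rho^\beta-1)/(\rho^2-1)$ extends to a positive continuous function of
$\rho\ge0$ and $\beta>0$. Hence, for $\bw$ near a regular point and $\beta$ in a
compact subset of $(0,\infty)$,
\begin{equation}\label{eq:compare}
|t_j-1|\asymp|g_j|,\qquad \Gamma\asymp G,\qquad
\|\bw^+-\bw\|_1\le2\|\bh\|_1\lesssim\sqrt G .
\end{equation}

\subsection{Two estimates near a stationary point}

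In this subsection $\hw$ is stationary, hats denote quantities at $\hw$, and
\[
J=\supp\hw,\qquad I=\{j:\hat\rho_j=1\}\supseteq J,\qquad
\Delta(\bw)=d(\hw)-d(\bw).
\]

\begin{lemma}\label{lem:ascent}
Fix $\beta>0$ and $0<\theta<1-\beta/(2\gamma(\hw))$. Every step with exponent $\beta$
from a point of $\cS$ close enough to $\hw$ is a $\theta$-ascent step.
\end{lemma}

\begin{proof}
Let $\bw\to\hw$. Then $\bh\to0$. By \eqref{eq:compare},
$\|\bh\|_2^2\le\sum_jw_j(t_j-1)^2\lesssim\Gamma$. Since $w_j\to0$ for $j\notin J$, we
also have $\sum_{j\notin J}h_j^2=o(\Gamma)$. Taylor's formula and \eqref{eq:hess} give
\[
d(\bw+\bh)-d(\bw)\ge\Gamma-\frac{d(\hw)}{\gamma(\hw)}
\sum_{j\in J}\frac{|\hat q_j|^2h_j^2}{\hat w_j}-o(\Gamma).
\]
For $j\in J$ we have $\rho_j\to1$, so $t_j-1=(\beta/2+o(1))(\rho_j^2-1)$. Thus
$d(\hw)|\hat q_j|^2h_j/\hat w_j=(\beta/2+o(1))g_j$. The right-hand side above is
therefore at least $(1-\beta/(2\gamma(\hw))-o(1))\Gamma$.
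\end{proof}

The next lemma is a gradient inequality of {\L}ojasiewicz type for the weighted
quantity $G$, which degenerates on the boundary of $\cS$. As in the error-bound
method of Luo and Tseng \cite{LT}, we use Hoffman's theorem \cite{Hoffman}: for a
solvable finite system of linear equations and inequalities, the distance from any
point to the solution set is at most a constant times the violation at that point,
and the constant depends only on the coefficient matrix.

\begin{lemma}\label{lem:loj}
For $\bw\in\cS$ near $\hw$ with $\Delta=\Delta(\bw)\ge0$, the following hold.
\begin{itemize}
\item[(i)] $G(\bw)\gtrsim\Delta^{3/2}$. If $I=J$, then $G(\bw)\gtrsim\Delta$.
\item[(ii)] If $\hw$ is a certificate, then some multiple of $\bc$ is within
$O(\sqrt\Delta)$ of $\hc$, and
$\|\xi_{\bw}(\bx)-\xi_{\hw}(\bx)\|_\infty\lesssim\sqrt\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We start from the identity
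\begin{equation}\label{eq:identity}
\hc^{\HH}H_{\bw}\hc=\sum_{j\notin I}w_j\hat g_j+\Delta\|\hat q\|_{\bw}^2 .
\end{equation}
For a certificate all $\hat g_j\le0$, so this is $O(\Delta)$. The kernel of
$H_{\bw}$ is spanned by $\bc$, and its other eigenvalues are bounded away from $0$
near $\hw$. Since all $\hat q_j\neq0$, (ii) follows.

For (i), note that $|g_j|\gtrsim1$ for $j\notin I$, so
$\sum_{j\notin I}w_j\lesssim G$. By \eqref{eq:identity} and $H_{\bw}\succeq0$, we get
$\|H_{\bw}\hc\|_2^2\lesssim\Delta+G$. Put $K_{\bz}=A_{\bz}-d(\hw)B_{\bz}$. Then
$K_{\bw}=H_{\bw}-\Delta B_{\bw}$, so $\|K_{\bw}\hc\|_2\lesssim(\Delta+G)^{1/2}$.
Consider the linear system in $\bz\in\bbR^m$
\[
K_{\bz}\hc=0,\qquad 0\le z_j\le w_j\quad(j\notin J).
\]
It is solved by $\hw$, and its coefficient matrix does not depend on $\bw$. By
Hoffman's theorem it has a solution with $\|\bz-\bw\|_1\lesssim(\Delta+G)^{1/2}$.

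As $\bw\to\hw$, this $\bz$ tends to $\hw$. So $K_{\bz}$ is close to $H_{\hw}$ and has
$N-1$ positive eigenvalues. It also annihilates $\hc$, hence $K_{\bz}\succeq0$.
Consequently
\[
0\le\bc^{\HH}K_{\bz}\bc=\sum_jz_jg_j-\Delta\sum_jz_j|q_j|^2 .
\]
Here $\sum_jz_j|q_j|^2\to1$ and $\sum_jw_jg_j=0$. Near $\hw$ we also have
$|z_j-w_j|\le w_j$ for every $j$. By the Cauchy--Schwarz inequality,
\[
\Delta\lesssim\sum_j(z_j-w_j)g_j\le\sqrt{GV},\qquad
V:=\sum_{w_j>0}\frac{(z_j-w_j)^2}{w_j}.
\]
In general $V\le\|\bz-\bw\|_1\lesssim(\Delta+G)^{1/2}$. If $I=J$, then
$V\lesssim\|\bz-\bw\|_2^2+\sum_{j\notin I}w_j\lesssim\Delta+G$. When $G\le\Delta$,
these bounds give $\Delta^2\lesssim G\Delta^{1/2}$ and $\Delta^2\lesssim G\Delta$,
respectively. When $G>\Delta$, (i) is immediate.
\end{proof}

Consider a $\theta$-ascent step from $\bw$ near $\hw$, with $\beta$ in a fixed compact
subset of $(0,\infty)$ and $d(\bw^+)\le d(\hw)$. Then
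$\Delta(\bw)-\Delta(\bw^+)\gtrsim G$. Concavity of $s\mapsto s^{1/4}$ and Lemma
\ref{lem:loj}(i) yield
\begin{equation}\label{eq:length}
\|\bw^+-\bw\|_1\lesssim\sqrt{G(\bw)}\lesssim\Delta(\bw)^{1/4}-\Delta(\bw^+)^{1/4}.
\end{equation}
We use this in the standard finite-length argument; compare \cite{AMA}.

\subsection{The convergence theorems}

Suppose a certificate exists. Let $\xi^*$ be the minimax approximant and $\bc^*$ its
pair. We say that \emph{strict complementarity} holds if
\begin{equation}\label{eq:SC}
(A_{\bz}-\eta^2B_{\bz})\bc^*=0\quad\text{for some }\bz\ge0\text{ with }
\supp\bz=\{j:|f_j-\xi^*(x_j)|=\eta\}.
\end{equation}
This is the dual Kolmogorov condition (see \cite{Z26}) with a positive multiplier at
every extreme node. It is a property of the data and not of the run.

\begin{proposition}\label{prop:conv}
Let $\bw^{(0)}>0$. Suppose that all iterates are regular and that all steps are
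$\theta$-ascent steps, with bounded exponents $\beta_k>0$. Suppose also that $\hw$ is
a regular accumulation point, and that $\beta_k$ is bounded away from $0$ for the
iterates in some neighbourhood of $\hw$. Then:
\begin{itemize}
\item[(C1)] $\bw^{(k)}\to\hw$, the limit is a certificate, and $d(\bw^{(k)})$ is
nondecreasing with limit $\eta^2$.
\item[(C2)] $\eta^2-d(\bw^{(k)})=O(k^{-2})$ and
$\|\xi^{(k)}(\bx)-\xi^*(\bx)\|_\infty=O(k^{-1})$.
\item[(C3)] If \eqref{eq:SC} holds, both errors are $O(r^k)$ for some $r<1$. This is
always the case for real data. If \eqref{eq:SC} fails, then
$\sum_k\|\xi^{(k)}(\bx)-\xi^*(\bx)\|_\infty=\infty$, and neither exponent in (C2) can
be improved.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\Delta_k=\Delta(\bw^{(k)})$ and $G_k=G(\bw^{(k)})$.

\emph{(C1).} The values $d(\bw^{(k)})$ are nondecreasing with limit $d(\hw)$, so
$\Gamma\to0$ along the run. By \eqref{eq:compare}, $G(\hw)=0$; that is, $\hw$ is
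stationary. Take a ball around $\hw$ in which \eqref{eq:length} holds. While the
iterates from index $k_0$ on stay in this ball, their path has length
$O(\Delta_{k_0}^{1/4})$. If $\bw^{(k_0)}$ is close enough to $\hw$, they therefore
never leave it. Hence $\sum_k\sqrt{G_k}<\infty$ and $\bw^{(k)}\to\hw$. The
denominators in \eqref{eq:step} tend to $1$. If some $\hat\rho_j>1$, the positive
weight $w_j^{(k)}$ would eventually grow geometrically, which is impossible. So $\hw$
is a certificate.

\emph{(C2).} For large $k$, Lemma \ref{lem:loj}(i) gives
$\Delta_{k+1}\le\Delta_k-c\Delta_k^{3/2}$ with $c>0$. Hence
$\Delta_{k+1}^{-1/2}\ge\Delta_k^{-1/2}+c/2$ unless $\Delta_{k+1}=0$, and
$\Delta_k=O(k^{-2})$. Lemma \ref{lem:loj}(ii) gives the second estimate.

\emph{(C3).} The set $I$ is now the set of extreme nodes. Let $\bz$ satisfy
\eqref{eq:SC}, scaled so that the numbers $a_j=z_j|q_j^*|^2$ sum to $1$. The function
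$\ell(\bc)=\sum_{j\in I}a_j\log|e_j/q_j|$ is invariant under scaling of $\bc$, smooth
near $\bc^*$, and equal to $\log\eta$ at $\bc^*$. Its derivative there in the
direction $\tilde\bc$ is
\[
\operatorname{Re}\sum_{j\in I}z_j\bigl(\eta^{-2}\,\overline{e_j^*}\,\tilde e_j
-\overline{q_j^*}\,\tilde q_j\bigr)
=\eta^{-2}\operatorname{Re}\,(\bc^*)^{\HH}(A_{\bz}-\eta^2B_{\bz})\tilde\bc=0 .
\]
By Lemma \ref{lem:loj}(ii), $\ell(\bc^{(k)})=\log\eta+O(\Delta_k)$. For large $k$,
therefore,
\[
\sum_{j\in I}a_j\log\frac{w_j^{(k+1)}}{w_j^{(k)}}
=\beta_k\bigl(\ell(\bc^{(k)})-\log\sigma_1(\bw^{(k)})\bigr)
-\log\Bigl(1+\sum_ih_i^{(k)}\Bigr)
=O\bigl(\Delta_k+\sqrt{G_k}\bigr).
\]
This is summable. Since all weights are at most $1$, it follows that $\hat w_j>0$ for
every $j\in I$. So $I=J$, and Lemma \ref{lem:loj} gives
$\Delta_{k+1}\le(1-c)\Delta_k$ and the linear rates.

Conversely, suppose $\sum_k\|\xi^{(k)}(\bx)-\xi^*(\bx)\|_\infty<\infty$. Since
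$\Delta_k$ and $\sqrt{G_k}$ are summable too, $\log(w_j^{(k+1)}/w_j^{(k)})$ is
summable for each $j\in I$. Then $I=J$, and $\bz=\hw$ satisfies \eqref{eq:SC}. So if
\eqref{eq:SC} fails, this series diverges, and by Lemma \ref{lem:loj}(ii) so does
$\sum_k\sqrt{\Delta_k}$.

Finally, let the data be real. By simplicity we may take $\bc^*$ real, so
$\epsilon_j:=e_j^*/q_j^*=\pm\eta$ on $I$. For $\bz$ supported in $I$,
\[
(\bc^*)^{\T}(A_{\bz}-\eta^2B_{\bz})\tilde\bc
=\sum_{j\in I}z_j\epsilon_j\,(p^*\tilde q-\tilde pq^*)(x_j).
\]
Since $|J|\ge N$, evaluation at any node is, on $\bbP_{N-2}$, a real combination of
the evaluations on $J$. So there is a real $\bz'$, supported in $I$ and equal to $1$
on $I\setminus J$, for which the sum vanishes for all $\tilde\bc$. Then
$\hw+\varepsilon\bz'$ satisfies \eqref{eq:SC} for small $\varepsilon>0$.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\bw^*$ be a certificate and let
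\[
0<\beta<2\gamma(\bw^*)
=2\,\frac{\sigma_2(\bw^*)-\sigma_1(\bw^*)}{\sigma_2(\bw^*)+\sigma_1(\bw^*)} .
\]
For every positive $\bw^{(0)}\in\cS$ close enough to $\bw^*$, \dL{} with the fixed
exponent $\beta$ satisfies (C1)--(C3) for some $\hw$. In particular, this holds for
$\beta=1$ if $\sigma_2(\bw^*)>3\sigma_1(\bw^*)$.
\end{theorem}

\begin{proof}
Choose $\theta$ as in Lemma \ref{lem:ascent}. Take a closed ball in $\cS$ around
$\bw^*$, consisting of regular points, on which that lemma and \eqref{eq:length} hold
with $\bw^*$ in place of $\hw$. The requirement $d(\bw^+)\le d(\bw^*)$ is weak
duality. If $\bw^{(0)}$ is close enough to $\bw^*$, induction gives
$\|\bw^{(k)}-\bw^{(0)}\|_1\lesssim(\eta^2-d(\bw^{(0)}))^{1/4}$ and shows that all
iterates stay in the ball. Now apply Proposition \ref{prop:conv}.
\end{proof}

Reducing the exponent for the sake of robustness was recommended for AAA-Lawson in
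\cite{FNTB}. For \dL{} we use the following \emph{halving rule}: fix
$\theta\in(0,1)$, and let $\beta_k$ be the first of $1,\frac12,\frac14,\dots$ that
satisfies \eqref{eq:armijo}. The rule terminates at every regular point. Indeed,
either $\bh=0$, or $\Gamma\asymp\beta$ and
$d(\bw^+)=d(\bw)+\Gamma+O(\beta^2)$ as $\beta\to0$.

\begin{theorem}\label{thm:halving}
Run \dL{} with the halving rule from any $\bw^{(0)}>0$. If the iterates and at least
one accumulation point $\hw$ are regular, then (C1)--(C3) hold. If
$2(1-\theta)\gamma(\hw)>1$, then $\beta_k=1$ for all large $k$.
\end{theorem}

\begin{proof}
We show that $\beta_k$ is bounded below near $\hw$. There are $C,\varepsilon>0$ such
that $d(\bw+\bh)\ge d(\bw)+\Gamma-C\|\bh\|_2^2$ for $\bw$ near $\hw$ and
$\|\bh\|_\infty\le\varepsilon$. Since $\Gamma=\sum_j|g_j||h_j|$, an exponent is
accepted if
\begin{equation}\label{eq:accept}
|h_j|\le\varepsilon\quad\text{and}\quad C|h_j|\le(1-\theta)|g_j|
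\qquad\text{for all }j .
\end{equation}
If $\rho_j\ge\frac12$, then $|h_j|\lesssim\beta|g_j|$ uniformly in $\beta\le1$. Such
indices satisfy \eqref{eq:accept} for all $\beta\le\beta'$, with a fixed
$\beta'\in(0,1]$. If $\rho_j<\frac12$, then $|g_j|\gtrsim1$. Taking $\varepsilon$ small
from the outset, the first condition in \eqref{eq:accept} implies the second for
these indices.

Suppose $\bw^{(k)}$ is near $\hw$ and $\beta_k\le\beta'/2$. The exponent $2\beta_k$
was rejected. Hence $w_j(1-t_j^2)>\varepsilon$ for some $j$ with $\rho_j<\frac12$,
where $t_j$ belongs to the accepted step. Then $|h_j|>\varepsilon/2$, so
$\Gamma\gtrsim\varepsilon$, and $d$ increases by a fixed amount. As $d\le\eta^2$, this
happens only finitely often. Proposition \ref{prop:conv} now gives (C1)--(C3), and
Lemma \ref{lem:ascent} gives the last claim.
\end{proof}

\section{Global convergence for two classes of data}\label{sec:global}

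The theorems of this section make no assumption on the iterates and do not assume
Ruttan's condition. Both follow from the data.

\subsection{Markov functions}

We say that real data have \emph{property} (P) if, whenever a nonzero real pair has
$e_j=0$ at $N-1$ nodes, the numbers $q_1,\dots,q_m$ are all positive or all negative.

\begin{lemma}\label{lem:markov}
Let all nodes lie in $[a,\infty)$, let $x_0>a$ and $c_0\in\bbR$, and let $\mathfrak m$
be a positive measure on $(-\infty,a)$ with infinite support. Suppose that
\begin{align*}
f(x)&=\int\frac{\mathrm d\mathfrak m(y)}{x-y}&&\text{and }n_1\ge n_2-1,\quad\text{or}\\
f(x)&=c_0+\int\Bigl(\frac1{x_0-y}-\frac1{x-y}\Bigr)\mathrm d\mathfrak m(y)
&&\text{and }n_1\ge n_2,
\end{align*}
with absolute convergence at the nodes. Then the data $f_j=f(x_j)$ have property (P).
\end{lemma}

\begin{proof}
This is the classical orthogonality argument, attributed to Gonchar in
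\cite[Section 2]{BBL}. Let a nonzero real pair have $e=0$ on a set $J$ of $N-1$ nodes.
Then $q\not\equiv0$. The divided difference over $J$ annihilates $\bbP_{N-3}$. Apply
it to the identity $fqv=pv$ on $J$, where $v\in\bbP_{n_2-1}$. The restrictions on the
degrees give
\[
\int\frac{q(y)v(y)}{\prod_{j\in J}(x_j-y)}\,\mathrm d\mathfrak m(y)=0 .
\]
If $q$ had fewer than $n_2$ sign changes in $(-\infty,a)$, we could choose
$v\not\equiv0$ with $qv\ge0$ there, a contradiction. So all zeros of $q$ lie in
$(-\infty,a)$.
\end{proof}

For $0<\alpha<1$, the lemma covers $x^\alpha$ on nonnegative nodes, and $x^{-\alpha}$
and $\log x$ on positive nodes.

\begin{theorem}\label{thm:markov}
Let real data have property (P). Then every $\bw\in\cS$ with $d(\bw)>0$ is regular,
and $q$ can be taken positive at all nodes. Consequently, if $\eta>0$, then \dL{}
with the halving rule satisfies (C1) and converges linearly to the minimax
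approximant from every $\bw^{(0)}>0$.
\end{theorem}

\begin{proof}
Put $L=[-\Psi,F\Phi]$ and $E=[0,\Phi]$, so that $A_{\bw}=L^{\T}WL$ and
$B_{\bw}=E^{\T}WE$. If $d(\bw)>0$, then $A_{\bw}$ is positive definite by Lemma
\ref{lem:support}. For $|J|=N-1$, let $\bc_J=(p_J,q_J)$ be the vector of signed
maximal minors of the rows $J$ of $L$. Its residual vanishes on $J$. The Cauchy--Binet
formula gives
$\operatorname{adj}A_{\bw}=\sum_J(\prod_{j\in J}w_j)\,\bc_J\bc_J^{\T}$. Hence
$K=EA_{\bw}^{-1}E^{\T}$ has entries
\[
K_{il}=\frac1{\det A_{\bw}}\sum_J\Bigl(\prod_{j\in J}w_j\Bigr)q_J(x_i)\,q_J(x_l).
\]
Since $\operatorname{adj}A_{\bw}\neq0$, property (P) shows that all $K_{il}>0$.

The numbers $\sigma_i^{-2}$ are the nonzero eigenvalues of $A_{\bw}^{-1}B_{\bw}$.
With multiplicities, these are the nonzero eigenvalues of $KW$, and hence of its
principal submatrix on $\supp\bw$. That submatrix is positive. By Perron's theorem,
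$\sigma_1^{-2}$ is simple and has a positive eigenvector. Since $q=\sigma_1^2KWq$ at
the nodes, $q$ can be taken positive on $\supp\bw$, and then it is positive at every
node.

If $\bw^{(0)}>0$ and $d(\bw^{(0)})=0$, a nonzero real pair has $e=0$ at all nodes, and
(P) gives $\eta=0$. So $\eta>0$ implies $d(\bw^{(0)})>0$. All iterates satisfy
$d\ge d(\bw^{(0)})$, and by Lemma \ref{lem:support} so do all accumulation points.
They are therefore regular, and Theorem \ref{thm:halving} applies.
\end{proof}

\subsection{Nearly rational data}

The next result identifies a regime in which $\beta=1$ works from the usual uniform
start, for complex as well as real data.

\begin{theorem}\label{thm:near}
Let $\xi_0=p_0/q_0\in\mathscr R_{(n_1,n_2)}$ be nonzero and irreducible, with
$\deg p_0=n_1$ or $\deg q_0=n_2$, and with no pole at a node. Fix $\beta\in(0,2)$ and
a positive $\bw^{(0)}\in\cS$. There is a neighbourhood of $\xi_0(\bx)$ in $\bbC^m$
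such that, for every $\Bf$ in it with $\eta>0$, \dL{} with the fixed exponent $\beta$
satisfies (C1)--(C3).
\end{theorem}

\begin{proof}
\emph{Step 1: rescaling.} Let $\mathcal V$ be a complement of the line spanned by
$\bc_0=(p_0,q_0)$. By the hypotheses on $\xi_0$, the map $(P,Q)\mapsto p_0Q-Pq_0$ is
injective on $\mathcal V$, so it maps $\mathcal V$ onto $\bbP_{N-2}$. Hence
$\bc\mapsto(p/q)(\bx)$, restricted to $\bc_0+\mathcal V$, is an immersion at $\bc_0$
with tangent space $\mathcal T=\{(v/q_0^2)(\bx):v\in\bbP_{N-2}\}$. By the inverse
function theorem, every $\Bf$ near $\xi_0(\bx)$ has the form
\[
\Bf=(\tilde p/\tilde q)(\bx)+\varepsilon\varphi ,
\]
with $\tilde\bc\in\bc_0+\mathcal V$ near $\bc_0$, a Euclidean unit vector
$\varphi\perp\mathcal T$, and small $\varepsilon\ge0$. If $\eta>0$, then
$\varepsilon>0$. Put $\tau=(\tilde\bc,\varphi,\varepsilon)$, and write a general pair
as $\alpha\tilde\bc+\varepsilon(P,Q)$ with $(P,Q)\in\mathcal V$. At the nodes,
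\[
q=\alpha\tilde q+\varepsilon Q,\qquad
e/\varepsilon=\alpha\varphi\tilde q+(\tilde pQ-P\tilde q)/\tilde q
+\varepsilon\varphi Q .
\]
The right-hand sides also make sense at $\varepsilon=0$. Let $D(\tau,\bw)$ be the
infimum \eqref{eq:d} formed with them. It is jointly upper semicontinuous. For
$\varepsilon>0$ we have $D=d/\varepsilon^2$, and the rescaling changes neither the
$\rho_j$ nor the test \eqref{eq:armijo}.

\emph{Step 2: the limiting problem.} At $\hat\tau=(\bc_0,\varphi,0)$,
\[
D(\hat\tau,\bw)=\min_{y\in\mathcal T}\sum_j\pi_j|\varphi_j-y_j|^2,\qquad
\pi_j=w_j|q_0(x_j)|^2/\|q_0\|_{\bw}^2 .
\]
Suppose this is positive. Then $|\supp\bw|\ge N$, the numerator form is positive
definite in $(\alpha,P,Q)$, and the denominator form has rank one. So $1/D$ is a simple
largest eigenvalue of a definite pencil. Near $(\hat\tau,\bw)$, therefore, $D$ and its
normalized minimizer are smooth in all variables, and the weights are regular when
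$\varepsilon>0$. By compactness in $\varphi$, there is $D_0>0$ such that
$D(\tau,\bw^{(0)})\ge D_0$ for all $\Bf$ near $\xi_0(\bx)$.

The optimal residual $r=\varphi-y$ satisfies
$D(\hat\tau,\bw)=\sum_j\pi_j\bar r_j(\varphi_j-y_j')$ for every $y'\in\mathcal T$. As
in the polynomial case \cite{Rice,ZH}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:linear}
D(\hat\tau,\bw\bt)\ \ge\
\frac{D(\hat\tau,\bw)}{\bigl(\sum_j\pi_jt_j\bigr)\bigl(\sum_j\pi_j\rho_j^2/t_j\bigr)} .
\end{equation}
Here $t_j=0$ is allowed where $\rho_j=0$, with $0/0=0$.

\emph{Step 3: uniform ascent.} We claim that there is $\theta>0$ such that, for all
$\Bf$ close enough to $\xi_0(\bx)$ with $\varepsilon>0$, every $\bw\in\cS$ with
$D(\tau,\bw)\ge D_0$ is regular and gives a $\theta$-ascent step. Otherwise there are
$\tau_n\to\hat\tau$ and $\bw_n\to\hw$ for which this fails with $\theta=1/n$. By upper
semicontinuity $D(\hat\tau,\hw)\ge D_0$, so $\bw_n$ is regular for large $n$. Along a
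subsequence the multipliers converge to some $\hat\bt$, with
$\hat t_j=\hat\rho_j^{\,\beta}$ if $\hat\rho_j>0$ and $\hat t_j\in\{0,2^{-\beta}\}$
otherwise.

Suppose $\hat\rho_j\neq1$ for some $j\in\supp\hw$. Since $0<\beta<2$, we have
$\hat t_i+\hat\rho_i^2/\hat t_i\le1+\hat\rho_i^2$ for all $i$, strictly for $i=j$. The
two sums in \eqref{eq:linear} thus add up to less than $2$, so
$D(\hat\tau,\hw\hat\bt)>D(\hat\tau,\hw)$. By continuity, the gain in $D$ at $\bw_n$ has
a positive limit, while the rescaled $\Gamma$ stays bounded. This contradicts the
choice of $\bw_n$.

Suppose instead that $\hat\rho_j=1$ on $\supp\hw$. Expanding \eqref{eq:linear} at
$\bt=1$ gives \eqref{eq:hess} for $D(\hat\tau,\cdot)$ with $\gamma=1$. The proof of
Lemma \ref{lem:ascent} uses only this inequality and the continuity of the Hessian
and of the minimizer, and the latter holds jointly in $(\tau,\bw)$. So the gain at
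$\bw_n$ is at least $(1-\beta/2-o(1))\Gamma$, again a contradiction.

By the claim, the iterates stay in the compact set
$\{\bw\in\cS:D(\tau,\bw)\ge D_0\}$ of regular points. Proposition \ref{prop:conv}
completes the proof.
\end{proof}

\section{Sharpness of the threshold and failure of $\beta=1$}\label{sec:sharp}

Let the data be real and $m=N$. Put $\omega_j=1/\prod_{i\ne j}(x_j-x_i)$,
$s_j=\sign\omega_j$ and $w_j^*=|\omega_j|/\sum_i|\omega_i|$. Identify polynomials with
their vectors of values, and use the inner product of $\bw^*$. Since
$\sum_j\omega_jv(x_j)=0$ for $v\in\bbP_{N-2}$, the orthogonal complement of
$\bbP_{n_1}$ is $s\,\bbP_{n_2}$. Let $\Pi$ be the orthogonal projector onto
$\bbP_{n_2}$, and define a symmetric operator on $\bbP_{n_2}$ by
\[
Mq=\Pi(sfq).
\]
This is the operator that gives the levelled errors in the rational Remez algorithm;
see \cite{FNTB}. Let $\lambda_1,\lambda_2,\dots$ be its eigenvalues in order of
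increasing modulus, with real orthonormal eigenvectors $v_1,v_2,\dots$. Then
$\sigma_i(\bw^*)=|\lambda_i|$.

Let $\lambda_1\neq0$. For a regular $\bw>0$ put $X=\bw/\bw^*$ and
$\lambda=\sign(\lambda_1)\sigma_1(\bw)$, and take $\bc$ real. By \eqref{eq:opt}, $Xe$
is orthogonal to $\bbP_{n_1}$, so $Xe=\lambda sb$ for some $b\in\bbP_{n_2}$. Using
$\Pi(sp)=0$ and \eqref{eq:opt} once more, we obtain
\begin{equation}\label{eq:system}
Mq=\lambda\Pi(b/X),\qquad Mb=\lambda\Pi(Xq),\qquad \rho=|b/(Xq)| .
\end{equation}

\begin{lemma}\label{lem:linearize}
Suppose $\lambda_2=-\mu\lambda_1\neq0$ with $\mu>1$, and that $v_1$ vanishes at no
node. Then $\bw^*$ is a certificate with $\gamma:=\gamma(\bw^*)=(\mu-1)/(\mu+1)$. Put
$u=v_2/v_1$. If $\log X=\varepsilon u+o(\varepsilon)$ modulo constants, then
\[
d(\bw)=\eta^2(1-\varepsilon^2/\gamma)+o(\varepsilon^2),\qquad
\log X^+=(1-\beta/\gamma)\,\varepsilon u+o(\varepsilon)\ \text{ modulo constants}.
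\]
\end{lemma}

\begin{proof}
At $\bw^*$ we have $q=b=v_1$ and $e=\lambda_1sv_1$, so $\rho\equiv1$ and $\bw^*$ is a
certificate. Since $\nabla d(\bw^*)=0$ and the step is smooth near $\bw^*$, it
suffices to treat $X=\exp(\varepsilon u)$. Differentiate the first two equations of
\eqref{eq:system} at $\varepsilon=0$ and subtract them:
\[
(M+\lambda_1)(\dot b-\dot q)=2\lambda_1\Pi(uv_1)=2\lambda_1v_2 .
\]
As $M+\lambda_1$ is invertible, $\dot b-\dot q=-2v_2/(\mu-1)$. Hence
$\log\rho=-\varepsilon u/\gamma+O(\varepsilon^2)$, which gives the formula for $X^+$.
By \eqref{eq:grad} and $\|v_2\|_{\bw^*}=1$, the derivative of $d$ along the curve is
\[
d(\bw)\sum_j\pi_ju_j(\rho_j^2-1)=-2\eta^2\varepsilon/\gamma+O(\varepsilon^2).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp1}
Let $n_1\ge0$, $n_2\ge1$ and $\mu>1$, and take any $N$ distinct real nodes. There are
real values $f_j$ and a certificate $\bw^*$ with $\mu(\bw^*)=\mu$ such that the
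following holds for every $\beta>2\gamma(\bw^*)$. The Jacobian of the \dL{} step at its
fixed point $\bw^*$ has an eigenvalue less than $-1$, and there are weights
arbitrarily close to $\bw^*$ with $d(\bw^+)<d(\bw)$.
\end{theorem}

\begin{proof}
Take $f_j=s_j+Cx_j^{n_1}$. Then $M=\mathrm{Id}+CM_0$, where $M_0q=\Pi(sx^{n_1}q)$. The
kernel of $M_0$ consists of the constants. Indeed, $M_01=0$. If $\deg q=k\ge1$, then
$\langle x^{n_2+1-k},M_0q\rangle_{\bw^*}$ is a nonzero multiple of the leading
coefficient of $q$.

Let $\kappa$ be a nonzero eigenvalue of $M_0$ of least modulus, and put
$C=-(1+\mu)/\kappa$. Then $M$ has the eigenvalue $1$ with $v_1=1$ and the eigenvalue
$-\mu$, and all its other eigenvalues have modulus at least $\mu$. Lemma
\ref{lem:linearize} applies. Both claims follow from $1-\beta/\gamma<-1$.
\end{proof}

Since $\gamma(\bw^*)\to0$ as $\mu\to1$, no fixed positive exponent is locally stable
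for all data of a given type.

\begin{example}
In the preceding proof, $\xi^*=Cx^{n_1}$ and $\eta=1$. Add one real node $x_{N+1}$
with value $Cx_{N+1}^{n_1}+\mathrm i$ and weight $0$. Then $\bw^*$ remains a
certificate, and the new node is extreme. Testing the equation in \eqref{eq:SC}
against the pair $(1,0)$ gives $\sum_{j\le N}z_js_j+\mathrm iz_{N+1}=0$, so
$z_{N+1}=0$. Thus \eqref{eq:SC} fails, and the sublinear case of (C3) occurs in
Theorem \ref{thm:local} for every type.
\end{example}

\begin{theorem}\label{thm:diverge}
Let $(n_1,n_2)=(0,1)$, $\bx=(-1,0,1)$ and $\Bf=(6,11,7)$. A certificate exists, and
every positive $\bw\in\cS$ is regular with all $\rho_j>0$. Nevertheless, for $\beta=1$
and almost every $\bw^{(0)}$, including the uniform weights, $d(\bw^{(k)})$ does not
tend to $\eta^2$ and $\xi^{(k)}(\bx)$ does not tend to $\xi^*(\bx)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the iteration is well defined.} Here
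$\bw^*=(\frac14,\frac12,\frac14)$ and $s=(1,-1,1)$. In the orthonormal basis
$1,\sqrt2\,x$,
\[
M=\frac14\begin{bmatrix}-9&\sqrt2\\ \sqrt2&26\end{bmatrix},\qquad
\lambda_1=\frac{17-\sqrt{1233}}8,\qquad \lambda_2=\frac{17+\sqrt{1233}}8 .
\]
Since $1233>34^2$, we have $\lambda_2=-\mu\lambda_1$ with $1<\mu<3$. Hence
$1-1/\gamma<-1$.

The linear interpolant of $1/f$ at any two nodes is positive at the third, because
$2/11>1/6>1/7$. So (P) holds. As $M$ is invertible, $d(\bw)>0$ for all $\bw>0$. By
Theorem \ref{thm:markov}, every such $\bw$ is regular with $q>0$. In particular, Lemma
\ref{lem:linearize} applies. Inverting $M$ in \eqref{eq:system} gives
\[
b(x_i)=\frac{2|\lambda|}{59}\sum_j(13-x_i-x_j-9x_ix_j)\,w_jq_j>0 .
\]
So all $\rho_j>0$, the step is real analytic on the open simplex, and $X^+$ is
proportional to $b/q$. This is a quotient of linear polynomials that are positive on
$[-1,1]$. Hence $X^+$ is monotone along the nodes.

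\emph{Step 2: the iterates avoid $\bw^*$.} Suppose $X$ is not constant but $X^+$ is,
so that $b=aq$ with $a>0$. By \eqref{eq:system}, $\Pi\bigl((X/a-a/X)q\bigr)=0$. Thus
$(X/a-a/X)q$ is a nonzero multiple of $s$, and $X-a$ alternates strictly in sign. This
is impossible if $X$ is monotone.

It is also impossible for uniform weights. There $X_1=X_3$, which forces
$q(-1)=q(1)$, so $q$ is constant. Then \eqref{eq:system} gives
$\langle x,M1\rangle_{\bw^*}=\lambda a\langle x,1/X\rangle_{\bw^*}=0$, whereas
$\langle x,M1\rangle_{\bw^*}=\frac14$.

So the real analytic condition $\bw^{(1)}=\bw^*$ fails for the uniform start, and
hence for almost every start. For such starts, $\bw^{(k)}\ne\bw^*$ for all $k\ge1$.

\emph{Step 3: they do not converge to $\bw^*$.} Suppose they do. Up to scalar factors,
$q^{(k)}=v_1+a_kv_2$ and $b^{(k)}=v_1+(a_k+\varepsilon_k)v_2$ for large $k$, where
$a_k,\varepsilon_k\to0$. By Step 2, $\varepsilon_k\neq0$. Modulo constants,
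\[
\log X^{(k+1)}=\log\frac{1+(a_k+\varepsilon_k)u}{1+a_ku}
=\varepsilon_ku+o(\varepsilon_k).
\]
Since $u$ is not constant, Lemma \ref{lem:linearize} gives
$\varepsilon_{k+1}/\varepsilon_k\to1-1/\gamma<-1$. This contradicts
$\varepsilon_k\to0$.

\emph{Step 4: conclusion.} If $d(\bw)=\eta^2$, then $\bw>0$ by Lemma
\ref{lem:support}, and $\bc^*$ is a minimizer in \eqref{eq:d}. After scaling, $q=v_1$
and $b=Xv_1$. Then \eqref{eq:system} gives $Mb=\lambda_1b$, so $X$ is constant. Thus
$\bw^*$ is the only maximizer of $d$. By upper semicontinuity,
$d(\bw^{(k)})\to\eta^2$ would force $\bw^{(k)}\to\bw^*$. Finally, $d(\bw^{(k)})$ is an
average of the squared errors of $\xi^{(k)}$, and all errors of $\xi^*$ have modulus
$\eta$. So $\xi^{(k)}(\bx)\to\xi^*(\bx)$ would force $d(\bw^{(k)})\to\eta^2$.
\end{proof}

On the same data, the halving rule converges linearly from every positive start, by
Theorem \ref{thm:markov}.

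\section{Conclusions}\label{sec:concl}

The ratio $\mu=\sigma_2/\sigma_1$ governs the admissible Lawson exponents of \dL{}. A
step is monotone for $\beta\le\beta_0(\mu,R)$, a fixed exponent converges locally for
$\beta<2(\mu-1)/(\mu+1)$, and neither bound can be enlarged. For the customary choice
$\beta=1$, the critical ratio is $3$. Away from the solution, we obtained convergence
for nearly rational data and, with halving, for Markov functions.

For general data, Theorem \ref{thm:halving} still assumes regularity. Some hypothesis
is unavoidable there, since (C1) implies strong duality. We have not analysed runs
whose accumulation points are all non-regular, nor the borderline exponent
$\beta=2\gamma(\bw^*)$.

\end{document}
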